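# The Exact Local Convergence Rate of Value-Gradient Policy Iteration at an Arbitrary Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** PI-lambda is a policy iteration for the gradient of the value function of a discounted deterministic control problem. Bensoussan, Han, Yam and Zhou proved that it converges linearly in a weighted $L^2$ norm when the discount $\rho$ is large enough. We give necessary and sufficient conditions for local linear convergence in the uniform norm. They hold for every $\rho>0$, on any compact trapping region of the optimal flow where the value function and the Hamiltonian are $C^2$. If the optimal trajectories approach equilibria, the condition is that every closed-loop pole has modulus less than $\rho$, and the optimal factor is the largest modulus divided by $\rho$. For an arbitrary flow, with discontinuous iterates allowed, the optimal factor is the spectral radius of an explicit operator. For smooth data and flows without positive Lyapunov exponents, it is the spectral radius of a restriction of that operator. For Lipschitz value-gradients we also prove a global contraction estimate. It covers the large-discount regime and gives a sharp threshold for a class of convex problems.

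**Key words.** Optimal control, value-gradient, policy iteration, characteristic curve, spectral radius.

**AMS subject classifications.** 49L20, 65K05, 93-08.

## 1. Introduction

An optimal feedback control is determined by the gradient of the solution of the Hamilton–Jacobi equation (HJE). Policy iteration reduces this nonlinear equation to a sequence of linear ones [11]. In deterministic problems these are transport equations, which have no smoothing effect, and the regularity of successive iterates is a serious obstacle. One remedy is to add numerical viscosity [13, 7].

Bensoussan, Han, Yam and Zhou [3] instead iterate on the gradient itself. Their algorithm, PI-lambda, solves $d$ decoupled transport equations with common characteristics. They assume that the control enters through a constant matrix, that the cost is convex, and that several derivatives are globally bounded. For a large discount they bound the Lipschitz constants of all iterates and deduce linear convergence in a weighted $L^2$ norm [3, Theorem 3.3]. Bensoussan, Nguyen, Tran and Tu [4, Theorem 1.4] obtained a counterpart on short finite horizons.

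Related fixed-point maps are used for forward-backward equations [2] and for master equations [5], again within classes of Lipschitz functions. A large discount is also known to make the optimal synthesis smooth [1]. In the negative direction, value-gradient learning with function approximation can diverge [8]. None of these works determines for which problems PI-lambda converges, or at what rate.

In this paper we study those two questions for the unmodified algorithm. Let $b$ be the optimal closed-loop vector field and let $B=Db$. From $b$ and $\rho$ we define two spectral radii $r_0\le r_1$. On a compact trapping region where the value function and the Hamiltonian are $C^2$, Theorem 3.4 gives the following.

1. The iteration converges linearly from all uniformly small initial errors if and only if $r_1<1$, and the optimal factor is $r_1$. Discontinuous iterates are allowed here, and the proof of necessity uses them.
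2. For smooth data and a flow without positive Lyapunov exponents, it converges linearly from smooth small errors if and only if $r_0<1$, and the optimal factor is $r_0$. For a stable limit cycle this is a condition on Floquet multipliers.
3. If the optimal trajectories approach equilibria, then $r_0=r_1=\max|\nu|/\rho$. The maximum is over the eigenvalues $\nu$ of $B$ at the equilibria, that is, over the closed-loop poles.

These statements require no convexity and no affine dependence on the control. The value function may be singular outside the region.

Theorem 3.6 is a global complement on $\mathbb R^d$ for Lipschitz value-gradients. Under the hypotheses of [3], it upgrades weighted $L^2$ convergence to weighted uniform convergence. It also applies to problems in which the Lipschitz constants of the iterates tend to infinity (Section 4.2). No argument based on bounding those constants can cover such problems.

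Our starting point is an error identity that differentiates the limit instead of the iterates, as in weak–strong uniqueness arguments. The interpolation argument for smooth data borrows from Nash–Moser theory [10]. The link between transport operators and linear cocycles is classical [6].

Section 2 sets up the problem and the algorithm. Section 3 contains the convergence analysis, Section 4 gives examples, and Section 5 concludes.

## 2. Problem Formulation and Review of PI-lambda

### 2.1. The discounted control problem

Let $\rho>0$ and let $U$ be a closed set of controls. The value function is

$$\Phi(x)=\inf\int_0^\infty e^{-\rho t}\,l(x(t),u(t))\,dt,\qquad \dot x=g(x,u),\quad x(0)=x\in\mathbb R^d .$$

The infimum is over pairs with $u(t)\in U$ and $\int_0^\infty e^{-\rho t}(|x|^2+|u|^2+|l(x,u)|)\,dt<\infty$. The following assumption holds throughout.

**Assumption 2.1.** The functions $g,l,D_xg,\nabla_xl$ are continuous. The minimum

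$$h(x,p)=\min_{a\in U}\,[g(x,a)\cdot p+l(x,a)]$$

is attained at a unique point $\hat a(x,p)$, and $\hat a$ is continuous.

By the envelope theorem, $h$ is $C^1$ and

$$G:=\nabla_ph=g(x,\hat a),\qquad F:=\nabla_xh=D_xg(x,\hat a)^\top p+\nabla_xl(x,\hat a).$$

**Notations.** We write $|\cdot|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|$ for the supremum norm, and $\|\cdot\|_m$ for the $C^m$ norm. The spectral radius is denoted by $\operatorname{spr}$.

### 2.2. The value-gradient equation

The HJE is $\rho\Phi=h(x,\nabla\Phi)$. Differentiating it shows that $\lambda^*=\nabla\Phi$ satisfies

$$\rho\lambda^*=D\lambda^*\,G(x,\lambda^*)+F(x,\lambda^*).\tag{2.1}$$

This holds everywhere for a $C^2$ solution, and almost everywhere for a solution with Lipschitz gradient. Put

$$b(x)=G(x,\lambda^*(x)),\qquad B=Db,$$

and let $\varphi_t$ be the flow of $b$. The local results use the next assumption.

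**Assumption 2.2.** There is a smooth function $V$ on $\mathbb R^d$ such that $\Omega=\{V\le0\}$ is compact and nonempty, and:

- **A1.** $\Phi$ is a $C^2$ solution of the HJE near $\Omega$, and $h$ is $C^2$ near $\{(x,\lambda^*(x)):x\in\Omega\}$.
- **A2.** $\nabla V\cdot b<0$ on $\{V=0\}$.

Thus $\Omega$ is forward invariant, has smooth boundary, and is the closure of $O=\{V<0\}$.

### 2.3. The algorithm

**Algorithm (PI-lambda [3]).** Given $\lambda^{(k)}$ and the policy $a^{(k)}=\hat a(\cdot,\lambda^{(k)})$:

1. Solve along characteristics
$$\rho\lambda^{(k+1)}-D\lambda^{(k+1)}\,G(x,\lambda^{(k)})=F(x,\lambda^{(k)}).\tag{2.2}$$
2. Set $a^{(k+1)}=\hat a(\cdot,\lambda^{(k+1)})$.

For moderate $\rho$ the iterates need not remain Lipschitz, so we understand characteristics in Krasovskii's sense. Let $\lambda$ be locally bounded on an open set, which will be $O$ or $\mathbb R^d$. Let $\Lambda(x)$ be the set of limits of sequences $\lambda(x_j)$ with $x_j\to x$, constant sequences included.

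A *characteristic* from $x$ consists of a locally absolutely continuous curve $X$ in the open set, with $X(0)=x$, and a measurable function $R$, such that

$$(\dot X(t),R(t))\in\operatorname{conv}\{(G,F)(X(t),p):p\in\Lambda(X(t))\}\quad\text{for a.e. }t\ge0.\tag{2.3}$$

One step of the algorithm chooses any characteristic from each $x$ and sets

$$\lambda^+(x)=\int_0^\infty e^{-\rho t}R(t)\,dt.\tag{2.4}$$

If $G(\cdot,\lambda)$ is locally Lipschitz and $\lambda$ is continuous, the characteristic is unique and (2.4) is the formula of [3].

An upper semicontinuous differential inclusion with nonempty compact convex values has a solution from each initial point, and the solution continues as long as it stays in a compact set [9, §7]. This applies to (2.3), with unknown $(X,\int R)$. It still applies if $\Lambda$ is replaced by a smaller map with nonempty values and closed graph.

A *run* is a sequence with $\lambda^{(k+1)}=(\lambda^{(k)})^+$. Its errors are $e^{(k)}=\lambda^{(k)}-\lambda^*$. In an *$\varepsilon$-run*, an arbitrary function of supremum norm at most $\varepsilon$ is added after each step. This models the error made in fitting a network to the computed values.

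## 3. Convergence Analysis for PI-lambda

Assumption 2.2 is in force in Sections 3.1 and 3.2.

### 3.1. The error operators and three lemmas

Let $\mathcal H$ be the Banach space of continuous functions $w(x,y)$ on $\Omega\times\mathbb R^d$ that are positively homogeneous of degree one in $y$. Its norm is the maximum of $|w|$ over $x\in\Omega$ and $|y|=1$. For $v\in C(\Omega;\mathbb R^d)$ and $w\in\mathcal H$, define

$$Kv(x)=\int_0^\infty e^{-\rho t}B(\varphi_tx)^\top v(\varphi_tx)\,dt,\qquad Lw(x,y)=\int_0^\infty e^{-\rho t}\,w(\varphi_tx,B(\varphi_tx)y)\,dt,$$

and set

$$r_0=\operatorname{spr}K,\qquad r_1=\operatorname{spr}L.$$

If $w=v(x)\cdot y$, then $Lw=Kv(x)\cdot y$. Hence $r_0\le r_1\le\max_\Omega|B|/\rho$.

Put $w_0=|y|$ and $w_n=L^nw_0$. Since $L$ is positive, $\|L^n\|=\|w_n\|_{\mathcal H}$. Explicitly,

$$w_n(x,y)=\int_{0<t_1<\dots<t_n}e^{-\rho t_n}\,|B(\varphi_{t_n}x)\cdots B(\varphi_{t_1}x)y|\,dt_1\cdots dt_n.\tag{3.1}$$

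Define also

$$\Psi(x,z)=F(x,\lambda^*(x)+z)+D\lambda^*(x)\,G(x,\lambda^*(x)+z)-\rho\lambda^*(x).\tag{3.2}$$

By (2.1), $\Psi(x,0)=0$. The Hessians of $h$ and $\Phi$ are symmetric, so

$$D_z\Psi(x,0)=D_pF+D\lambda^*D_pG=(D_xG+D_pG\,D\lambda^*)^\top=B^\top .$$

Therefore

$$\Psi(x,z)=B(x)^\top z+o(|z|)\quad\text{uniformly on }\Omega.\tag{3.3}$$

Let $M=1+\max_\Omega|B|$. For one step we write $e=\lambda-\lambda^*$, $e^+=\lambda^+-\lambda^*$ and $E(x)=\Lambda(x)-\lambda^*(x)$.

**Lemma 3.1.** *There is $\delta_0>0$ such that, if $\|e\|\le\delta_0$ on $O$, the step is defined on $O$, $\|e^+\|\le(M/\rho)\|e\|$, and*

$$e^+(x)=\int_0^\infty e^{-\rho t}\psi(t)\,dt,\qquad\psi(t)\in\operatorname{conv}\Psi\big(X(t),E(X(t))\big).\tag{3.4}$$

*Moreover, for each $w\in\mathcal H$,*

$$\int_0^\infty e^{-\rho t}w\big(X(t),B(X(t))y\big)\,dt\to Lw(x,y)\quad\text{as }\|e\|\to0,\tag{3.5}$$

*uniformly in $x\in O$, in $|y|=1$ and in the choice of characteristic.*

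*Proof.* By A2, there are $c,\delta_0>0$ such that $\nabla V\cdot G(x,\lambda^*+z)<0$ whenever $-c\le V\le0$ and $|z|\le\delta_0$. Every local solution of (2.3) then satisfies $V(X(t))\le\max\{V(x),-c\}$. It stays in a compact subset of $O$ and extends to all $t\ge0$.

Integrating the derivative of $e^{-\rho t}\lambda^*(X(t))$ gives

$$-\lambda^*(x)=\int_0^\infty e^{-\rho t}\big[D\lambda^*(X)\dot X-\rho\lambda^*(X)\big]\,dt.$$

Add (2.4), and put $\psi=R+D\lambda^*(X)\dot X-\rho\lambda^*(X)$. This expression is affine in $(\dot X,R)$, so (2.3) yields (3.4). The bound on $\|e^+\|$ follows from (3.3) after decreasing $\delta_0$.

Finally, $\dot X=b(X)+O(\|e\|)$ and $b$ is Lipschitz on $\Omega$. Grönwall's inequality gives $|X(t)-\varphi_tx|\le Ce^{Ct}\|e\|$. The function $w(x,B(x)y)$ is bounded and uniformly continuous for $x\in\Omega$, $|y|=1$, and (3.5) follows. ∎

The second lemma is a standard compactness statement; compare [12].

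**Lemma 3.2.** *Let $\varphi_t$ be a continuous semiflow on a compact metric space $S$. Let $Z\subset S$ be compact and forward invariant, with $\operatorname{dist}(\varphi_tx,Z)\to0$ for every $x\in S$. Let $P(t,x)>0$ be continuous and satisfy*

$$P(t+s,x)\le P(t,x)\,P(s,\varphi_tx).$$

*Suppose that for each $x\in Z$ there is $t>0$ with $P(t,x)<e^{ct}$. Then $P(t,x)\le Ce^{c't}$ for all $t\ge0$ and $x\in S$, for some $C$ and some $c'<c$.*

*Proof.* Cover $Z$ by finitely many open sets on which $P(t_i,\cdot)\le e^{c_1t_i}$, where $t_i>0$ and $c_1<c$. Cut a trajectory in $Z$ into consecutive pieces of the corresponding lengths and a remainder shorter than $\max_it_i$. This gives $P(t,x)\le Ce^{c_1t}$ on $Z$.

Consequently, for some $T>0$ and $c_2<c$, we have $P(T,\cdot)\le e^{c_2T}$ on a neighbourhood of $Z$. Every trajectory eventually stays in that neighbourhood. So the hypothesis made on $Z$ holds at every point of $S$, and the covering argument applies to $S$. ∎

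We call the optimal flow *nonexpanding* if it has no positive Lyapunov exponent, that is,

$$\limsup_{t\to\infty}t^{-1}\log|D\varphi_t(x)|\le0\quad\text{for all }x\in\Omega .$$

The point of the third lemma is that the constant $\Gamma$ does not depend on the order of differentiation.

**Lemma 3.3.** *Suppose that $\Phi$ and $h$ are $C^\infty$ on the neighbourhoods in A1, and that the flow is nonexpanding. Put $\Gamma=8M/\rho$. For each $m\ge3$ there are $\delta_m,C_m>0$ and a norm $N_m$, equivalent to $\|\cdot\|_m$, with the following property. If $e\in C^m(\Omega)$ and $\|e\|_1\le\delta_m$, then $e^+\in C^m(\Omega)$ and*

$$N_m(e^+)\le\Gamma N_m(e),\qquad\|e^+-Ke\|\le C_m\|e\|_1\|e\|.\tag{3.6}$$

*Proof.* Constants $C$ may depend on $m$. We use the interpolation inequalities on the smooth compact domain $\Omega$ [10, §II.2]:

$$\|f\|_j\le C\|f\|_i^{(n-j)/(n-i)}\|f\|_n^{(j-i)/(n-i)},\qquad i\le j\le n,\quad i<n.\tag{3.7}$$

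(a) *An adapted metric.* Let $\eta=\rho/(4m)$. By Lemma 3.2 there is $T>0$ with $|D\varphi_T|\le e^{\eta T}$ on $\Omega$. Define the smooth metric

$$|y|_x^2=\int_0^Te^{-2\eta t}|D\varphi_t(x)y|^2\,dt.$$

Its Lie derivative along $b$ is

$$2\eta|y|_x^2+e^{-2\eta T}|D\varphi_T(x)y|^2-|y|^2\le2\eta|y|_x^2.$$

The field $\tilde b=G(\cdot,\lambda^*+e)$ satisfies $\|\tilde b-b\|_1\le C\|e\|_1$. For small $\delta_m$, its flow $X_t$ therefore maps $\Omega$ into itself and satisfies

$$|DX_t(x)y|_{X_t(x)}\le e^{2\eta t}|y|_x.\tag{3.8}$$

Variation of constants and induction on $j$ give $D^jX_t=O(e^{2\eta jt})$ for $1\le j\le m$.

Put $u=\Psi(\cdot,e)$. By (3.4), $e^+=\int_0^\infty e^{-\rho t}u\circ X_t\,dt$. Since $2\eta m=\rho/2$, we may differentiate $m$ times under the integral. Thus $e^+\in C^m$, and

$$\rho e^+-De^+\,\tilde b=u,\qquad\|e^+\|_1\le C\|e\|_1.\tag{3.9}$$

(b) *The highest derivative.* Let $[f]_m$ be the maximum over $x$ of the norm of $D^mf(x)$, with arguments measured by $|\cdot|_x$ and values by $|\cdot|$. Differentiate $m$ times the identity

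$$e^+=\int_0^se^{-\rho t}u\circ X_t\,dt+e^{-\rho s}e^+\circ X_s.$$

As $s\downarrow0$, we have $D^jX_s=sD^j\tilde b+o(s)$ for $2\le j\le m$. By (3.8), the term containing $D^me^+$ on the right has norm at most $e^{-\rho s/2}[e^+]_m$. Terms with two derivatives of $X_s$ of order at least two are $O(s^2)$. Dividing by $s$ and passing to the limit gives

$$\frac\rho2[e^+]_m\le[u]_m+C\sum_{j=2}^m\|e^+\|_{m-j+1}\|\tilde b\|_j.\tag{3.10}$$

The leading term of $D^mu$ is $D_z\Psi\,D^me$, and $|D_z\Psi|\le M$ for small $e$. The term containing no derivative of $e$ is $O(\|e\|)$, because $\Psi(\cdot,0)=0$. Every other term contains derivatives of $e$ of orders at most $m-1$ and of total order at most $m$. Using (3.7) and $\|e\|_1\le1$, we obtain

$$[u]_m\le M[e]_m+C\|e\|_{m-1}.$$

In the same way, $\|\tilde b\|_j\le C(1+\|e\|_j)$. Interpolation between $C^1$ and $C^m$ gives

$$\|e^+\|_{m-j+1}\|e\|_j\le C\big(\|e^+\|_m\|e\|_1+\|e^+\|_1\|e\|_m\big).$$

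Hence (3.9) and (3.10) imply

$$\frac\rho2[e^+]_m\le M[e]_m+C\big(\|e\|_{m-1}+\|e^+\|_{m-1}\big)+C\|e\|_1\big(\|e\|_m+\|e^+\|_m\big).$$

Apply $\|f\|_{m-1}\le\theta[f]_m+C_\theta\|f\|$ with $\theta$ small, and then decrease $\delta_m$. Since $\|e^+\|\le(M/\rho)\|e\|$, we get

$$\frac\rho4[e^+]_m\le2M[e]_m+C\|e\|.$$

The first estimate in (3.6) follows with $N_m(f)=[f]_m+C'\|f\|$ and $C'$ large.

(c) *The remainder.* Rewrite (3.9) as

$$\rho e^+-De^+\,b=B^\top e+(u-B^\top e)+De^+(\tilde b-b).$$

The last two terms are bounded by $C\|e\|_1\|e\|$. Integration along $\varphi_t$ gives the second estimate in (3.6). ∎

### 3.2. The exact local rate

By *linear convergence with factor* $q\in(0,1)$ we mean that all steps are defined on $O$ and

$$\|e^{(k)}\|\le Cq^k\|e^{(0)}\|\quad\text{for all }k\ge0,\tag{3.11}$$

with one constant $C$ for all the runs under consideration. The optimal factor is the infimum of such $q$. We can now state the main theorem.

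**Theorem 3.4.** *Let $\rho>0$ and $0<q<1$, and let Assumptions 2.1 and 2.2 hold.*

*(i) If $r_1<q$, there are $C,\delta>0$ such that every run with $\|e^{(0)}\|\le\delta$ satisfies (3.11). For $\varepsilon$-runs with $\varepsilon\le\delta$, the same bound holds with $C\varepsilon$ added. Conversely, if (3.11) holds for all runs with sufficiently small $\|e^{(0)}\|$, then $r_1\le q$.*

*(ii) If, for some $m$, (3.11) holds for all runs whose initial error is smooth and sufficiently small in $C^m(\Omega)$, then $r_0\le q$.*

*(iii) Suppose that $\Phi$ and $h$ are $C^\infty$ on the neighbourhoods in A1, that the flow is nonexpanding, and that $r_0<q$. Then there are $m,C,\delta$ such that (3.11) holds whenever $\|e^{(0)}\|_m\le\delta$. These runs are unique, solve (2.2) classically, and converge in $C^1(\Omega)$.*

*(iv) If every trajectory of $b$ in $\Omega$ approaches the set $Z=\{x\in\Omega:b(x)=0\}$, then*

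$$r_0=r_1=\frac1\rho\max_{x\in Z}\operatorname{spr}B(x).\tag{3.12}$$

*In this case PI-lambda converges linearly from small initial errors if and only if every eigenvalue of $B$ on $Z$ has modulus less than $\rho$. The criterion is the same for bounded errors and for smooth errors.*

**Remark.** The equilibria in (iv) may be degenerate, unstable or non-isolated. The size of $B$ away from them affects $C$ and $\delta$, but not the optimal factor. If $\hat a$ is Lipschitz in $p$, the policies converge with the same factor as the gradients.

*Proof.* (a) *Sufficiency in (i).* Choose $n$ with $\|L^n\|<q^n$. Suppose that $\|e^{(0)}\|\le s$ and that the added errors are at most $\theta s$, where $\theta\le1$. For small $s$, Lemma 3.1 shows that the first $n$ steps are defined and that $\|e^{(k)}\|\le C_ns$ for $k\le n$. We claim that

$$e^{(k)}(x)\cdot y\le s\big(w_k(x,y)+\theta_k|y|\big),\qquad x\in O,\quad y\in\mathbb R^d,\quad k\le n,\tag{3.13}$$

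where $\theta_0=0$ and $\theta_{k+1}=(M/\rho)\theta_k+\theta+o(1)$ as $s\to0$.

This is clear for $k=0$. Suppose it holds at step $k$. By continuity of $w_k$, it also holds with $e^{(k)}(x)$ replaced by any element $z$ of the corresponding set $E(x)$. For $|y|=1$, (3.3) then gives

$$\Psi(x,z)\cdot y=z\cdot B(x)y+o(s)\le s\big(w_k(x,B(x)y)+M\theta_k+o(1)\big).$$

Now (3.4) and (3.5) prove (3.13) at step $k+1$.

Fix $\theta>0$ small. For all sufficiently small $s$, (3.13) gives $\|e^{(n)}\|\le q^ns$. Apply this to successive blocks of $n$ steps, with $s=\max\{\|e^{(jn)}\|,\varepsilon/\theta\}$. We obtain

$$\|e^{(jn)}\|\le\max\{q^{jn}\|e^{(0)}\|,\ \varepsilon/\theta\}.$$

The intermediate steps cost at most the factor $C_n$.

(b) *Necessity in (i).* Let $y_1,y_2,\dots$ be dense in the unit sphere. Partition $O$ into sets $S_1,S_2,\dots$, each dense in $O$, and put $e^{(0)}=sy_i$ on $S_i$. Fix $n$. For $k\le n$ we choose the characteristics so that

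$$e^{(k)}(x)\cdot y_i\ge s\big(w_k(x,y_i)-\theta_k\big)\quad\text{for all }i\text{ and }x\in S_i,\tag{3.14}$$

where now $\theta_k\ge0$ tends to zero with $s$. For $k=0$ this holds with $\theta_0=0$.

Assume (3.14) at step $k$. By density and compactness, for every $\xi\in O$ and $y\in\mathbb R^d$ there is $z\in E(\xi)$ with $z\cdot y\ge s(w_k(\xi,y)-\theta_k|y|)$. Hence the map

$$E_i(\xi)=\Big\{z\in E(\xi):\ z\cdot B(\xi)y_i\ge s\big(w_k(\xi,B(\xi)y_i)-M\theta_k\big)\Big\}$$

has nonempty values and closed graph. From $x\in S_i$, take a characteristic that uses only the values $\lambda^*+E_i$. Then (3.4) holds with $E_i$ in place of $E$. Together with (3.3) and (3.5), this gives (3.14) at step $k+1$, uniformly in $i$.

It follows that $\|e^{(n)}\|\ge s(\|L^n\|-\theta_n)$, while $\|e^{(0)}\|=s$. Letting $s\to0$ in (3.11) gives $\|L^n\|\le Cq^n$. Since $n$ is arbitrary, $r_1\le q$.

(c) *Proof of (ii).* Take $e^{(0)}=sv$ with $v$ smooth. Repeat the induction in (a) with $\theta=0$ and with $K^kv(x)\cdot y$ in place of $w_k$. The resulting inequality holds for all $y$, so for each fixed $n$,

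$$e^{(n)}=sK^nv+o(s)\quad\text{uniformly on }O.$$

Thus (3.11) implies $\|K^nv\|\le Cq^n\|v\|$. Smooth fields are dense in $C(\Omega;\mathbb R^d)$, so $r_0\le q$.

(d) *Proof of (iii).* Choose $q_1\in(r_0,q)$, and choose $m\ge3$ with $q^{m-1}\Gamma<1$. The norm

$$\|v\|_*=\sum_{n\ge0}q_1^{-n}\|K^nv\|$$

is equivalent to $\|\cdot\|$ and satisfies $\|Kv\|_*\le q_1\|v\|_*$. By (3.6), there is $\delta'\in(0,\delta_m]$ such that $e\in C^m$ and $\|e\|_1\le\delta'$ imply $\|e^+\|_*\le q\|e\|_*$.

Suppose that $\|e^{(j)}\|_1\le\delta'$ for all $j<k$. Then, with constants independent of $k$,

$$\|e^{(k)}\|\le Cq^k\|e^{(0)}\|,\qquad\|e^{(k)}\|_m\le C\Gamma^k\|e^{(0)}\|_m.$$

By (3.7),

$$\|e^{(k)}\|_1\le C\,(q^{m-1}\Gamma)^{k/m}\|e^{(0)}\|_m.$$

The right side is at most $\delta'$ if $\delta$ is small. This closes the induction and proves convergence in $C^1$. All iterates are $C^m$, so the characteristics are unique and (2.2) holds classically.

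(e) *Proof of (iv).* Denote the right side of (3.12) by $r$. At $x\in Z$ we have $K^nv(x)=(B(x)^\top/\rho)^nv(x)$. Hence $r_0\ge r$.

For the reverse bound, fix $\tau>r$ and put

$$P(t,x)=1+\sum_{n\ge1}\tau^{-n}\int_{0<t_1<\dots<t_n<t}|B(\varphi_{t_n}x)\cdots B(\varphi_{t_1}x)|\,dt_1\cdots dt_n.$$

The series is dominated by that of $e^{Mt/\tau}$, so $P$ is continuous. Splitting each product at time $t$ shows that $P(t+s,x)\le P(t,x)P(s,\varphi_tx)$. For $x\in Z$,

$$P(t,x)=\sum_{n\ge0}\frac{(t/\tau)^n\,|B(x)^n|}{n!}.$$

This is less than $e^{\rho t}$ for large $t$, because $\operatorname{spr}B(x)<\tau\rho$. Lemma 3.2 gives $P(t,x)\le Ce^{\rho't}$ on $\Omega$, with $\rho'<\rho$. By (3.1), for $|y|=1$,

$$\sum_{n\ge1}\tau^{-n}w_n(x,y)\le\frac M\tau\int_0^\infty e^{-\rho t}P(t,x)\,dt\le C.$$

Hence $r_1\le\tau$, which proves (3.12). The last assertion follows from (i) and (ii). ∎

When the attractor does not consist of equilibria, $r_0$ can be found from a family of linear differential equations. For $\zeta\in\mathbb C$, let $Y_\zeta(t,x)$ solve

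$$\dot Y=\zeta B(\varphi_tx)Y,\qquad Y(0)=I.$$

**Corollary 3.5.** *Let $Z\subset\Omega$ be compact and forward invariant, and suppose that every trajectory in $\Omega$ approaches $Z$. Assume that the points which are neither stationary nor periodic are dense in $\Omega$. Then, for $q>0$,*

$$r_0<q\iff e^{-\rho t}Y_\zeta(t,x)\to0\ \text{ for all }x\in Z\text{ and }|\zeta|=1/q.$$

*In particular, let the data be smooth as in Theorem 3.4(iii), and let $Z$ be a periodic orbit of period $T$ whose Floquet multipliers have modulus at most one. Fix $x\in Z$. Then PI-lambda converges linearly from smooth small errors if and only if*

$$\max_{|\zeta|=1}\operatorname{spr}Y_\zeta(T,x)<e^{\rho T}.$$

*Proof.* Expand $Y_\zeta=\sum_n\zeta^nW_n$, where $W_0=I$ and, for $n\ge1$, $\dot W_n=B(\varphi_tx)W_{n-1}$ with $W_n(0)=0$. Then

$$K^nv(x)\cdot y=\int_0^\infty e^{-\rho t}\,v(\varphi_tx)\cdot\dot W_n(t,x)y\,dt,\qquad n\ge1.\tag{3.15}$$

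Assume the decay condition. The set of $(x,\zeta)$ for which $|Y_\zeta(t,x)|<e^{\rho t}$ at some $t>0$ is open. It therefore contains $Z\times\{|\zeta|=1/q'\}$ for some $q'<q$. Apply Lemma 3.2 on $\Omega\times\{|\zeta|=1/q'\}$, and then Cauchy's estimate. This gives $|W_n(t,x)|\le C(q')^ne^{\rho't}$ with $\rho'<\rho$. By (3.15), $r_0\le q'$.

Conversely, assume $r_0<q$. If $t\mapsto\varphi_tx$ is injective, the functional of $v$ in (3.15) has norm $\int_0^\infty e^{-\rho t}|\dot W_ny|\,dt$. This integral is therefore at most $\|K^n\||y|$. By density and Fatou's lemma, the bound holds for every $x\in\Omega$. Summing over $n$ shows that $e^{-\rho t}\dot Y_\zeta$ is integrable when $|\zeta|=1/q$. Hence

$$e^{-\rho t}|Y_\zeta(t,x)|\le e^{-\rho t}+\int_0^te^{-\rho(t-s)}\,e^{-\rho s}|\dot Y_\zeta(s,x)|\,ds\longrightarrow0.$$

In the periodic case, Lemma 3.2 applied to $|D\varphi_t|$ with any $c>0$ shows that the flow is nonexpanding. The last claim follows from Floquet's theorem and Theorem 3.4(ii)–(iii). ∎

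### 3.3. Global convergence

We now work on $\mathbb R^d$ and drop Assumption 2.2. The initial error is no longer required to be small.

**Theorem 3.6.** *Assume that $|G|+|F|\le C(1+|x|+|p|)$ and that $G$ is Lipschitz in $p$, uniformly in $x$. Let $\lambda^*$ be a Lipschitz function satisfying (2.1) almost everywhere, and put $b=G(\cdot,\lambda^*)$. Suppose that the function (3.2) satisfies $|\Psi(x,z)|\le\kappa|z|$ for almost every $x$ and all $z$.*

*(i) If $\max\{\kappa,\operatorname{Lip}b\}<\rho$, then every run with bounded initial error is defined for all $k$, and*

$$\|e^{(k+1)}\|\le\frac\kappa\rho\,\|e^{(k)}\|.$$

*(ii) Suppose instead that $e^{(0)}$ has at most linear growth, and that $|G(x,\lambda^{(k)}(x))|\le\omega(1+|x|)$ for all $k$, where $\kappa+\omega<\rho$. Then*

$$\sup_x\frac{|e^{(k+1)}(x)|}{1+|x|}\le\frac{\kappa}{\rho-\omega}\,\sup_x\frac{|e^{(k)}(x)|}{1+|x|}.$$

*Proof.* We argue by induction and consider one step. In case (i), $\dot X=b(X)+O(1)$. In case (ii), $1+|X(t)|\le(1+|x|)e^{\omega t}$. In both cases $X$, $R$ and $\lambda^*(X)$ are $O(e^{\rho't})$ for some $\rho'<\rho$. So the step is defined.

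Let $\lambda_\eta$ be a mollification of $\lambda^*$ at scale $\eta$. Compare

$$F(x,p)+D\lambda_\eta(x)G(x,p)-\rho\lambda_\eta(x)$$

with the mollification of $\xi\mapsto\Psi(\xi,p-\lambda^*(\xi))$, evaluated at $x$. Their difference tends to zero locally uniformly in $(x,p)$, because $F,G$ are continuous and $D\lambda^*$ is bounded. The displayed expression therefore has norm at most $\kappa|p-\lambda^*(x)|+o(1)$.

Taking convex combinations as in (2.3) and integrating over $[0,T]$, we get

$$\Big|\int_0^Te^{-\rho t}R\,dt+e^{-\rho T}\lambda_\eta(X(T))-\lambda_\eta(x)\Big|\le\kappa\int_0^Te^{-\rho t}\max_{z\in E(X(t))}|z|\,dt+o(1).$$

Let $\eta\to0$ and then $T\to\infty$. This gives

$$|e^+(x)|\le\kappa\int_0^\infty e^{-\rho t}\max_{z\in E(X(t))}|z|\,dt,$$

and both estimates follow. ∎

**Remark (quadratic control cost).** Suppose that the control is unconstrained, $g=g_1(x)+c^\top a$, $l=f(x)+|a|^2/2$, and $\lambda^*=\nabla\Phi$. Then $\Psi(x,z)=B(x)^\top z$ exactly. The condition in (i) reduces to $\operatorname{Lip}b<\rho$.

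**Remark (comparison with [3]).** Assume the hypotheses of [3, Theorem 3.3], including the initial bounds of [3, Lemma 3.2]. We use the constants of that paper. As in its proofs, $c_s$ is a lower bound for the eigenvalues of $\nabla^2_{aa}l$.

The limit obtained there is $C_4$-Lipschitz and solves (2.1), and $\hat a$ is $\bar c/c_s$-Lipschitz in $p$. We may therefore take

$$\kappa=\bar g+\frac{\bar c\,\bar l_2}{c_s}+\frac{\bar c^2C_4}{c_s}=\bar g+\bar cC_2,\qquad\omega=\bar g(1+C_1).$$

The thresholds in [3] satisfy $\rho_2\ge\rho_1>\bar g(1+C_1)+\bar cC_2+2\bar g>\kappa+\omega$. So Theorem 3.6(ii) applies and gives

$$|e^{(k)}(x)|\le C\Big(\frac{\kappa}{\rho-\omega}\Big)^k(1+|x|).$$

This implies geometric convergence in the norm $L^2_\alpha$ of [3] for every $\alpha>(d+2)/4$. These are exactly the exponents for which that norm is finite on all measurable functions of linear growth.

For a class of convex problems, Theorem 3.6 gives a sharp condition in terms of the data.

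**Corollary 3.7.** *Let $U=\mathbb R^d$, $g=Ax+a$ with $A$ symmetric, and $l=f(x)+|a|^2/2$. Fix $\sigma>0$. The following are equivalent.*

*(i) For every convex $f\ge0$ with $\sigma$-Lipschitz gradient, every run with bounded initial error converges uniformly to $\nabla\Phi$.*

*(ii) Every eigenvalue $\mu$ of $A$ satisfies $\sigma<(2\rho-\mu)(\rho+\mu)$.*

*Proof.* Put $\tilde A=A-\frac\rho2I$ and $N_s=(\tilde A^2+sI)^{1/2}$. Condition (ii) says that $|N_\sigma|<3\rho/2$.

Let $J(X)$ be the cost of an admissible path $X$. For an admissible path $\xi=e^{\rho t/2}Y$ with $\xi(0)=z$, completing the square gives

$$Q_s(\xi):=\int_0^\infty e^{-\rho t}\big(s|\xi|^2+|\dot\xi-A\xi|^2\big)dt=z\cdot(\tilde A+N_s)z+\int_0^\infty|\dot Y+N_sY|^2dt.\tag{3.16}$$

The assumptions on $f$ imply

$$Q_0(\xi)\le J(X+\xi)+J(X-\xi)-2J(X)\le Q_\sigma(\xi).$$

In the left inequality, take $X\pm\xi$ nearly optimal from $x\pm z$. In the right one, take $X$ nearly optimal from $x$ and $Y=e^{-N_\sigma t}z$. We obtain

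$$z\cdot\tilde Az\le\Phi(x+z)+\Phi(x-z)-2\Phi(x)\le z\cdot(\tilde A+N_\sigma)z.$$

Since $\Phi$ is locally bounded, it has a Lipschitz gradient, and $\tilde A\preceq\nabla^2\Phi\preceq\tilde A+N_\sigma$ almost everywhere. The cost is coercive in $a$ and $\Phi$ is $C^1$, so $\Phi$ solves the HJE by dynamic programming.

The symmetric matrix $B=A-\nabla^2\Phi$ thus satisfies

$$\tfrac\rho2I-N_\sigma\preceq B\preceq\tfrac\rho2I.$$

Under (ii), $\operatorname{Lip}b\le\max\{\rho/2,\,|N_\sigma|-\rho/2\}<\rho$, and Theorem 3.6 gives (i).

If (ii) fails, take $f=\sigma|x|^2/2$. By (3.16), $B=\frac\rho2I-N_\sigma$, which has an eigenvalue $\nu\le-\rho$. For bounded errors the characteristics grow at most at rate $\rho/2$, so the derivation of (3.4) remains valid on $\mathbb R^d$. If $e^{(0)}$ is a constant eigenvector for $\nu$, it gives $e^{(k)}=(\nu/\rho)^ke^{(0)}$. This does not tend to zero. ∎

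## 4. Examples

### 4.1. The linear-quadratic tests of [3]

The tests in [3, §5.1] have $\rho=1$, $g=Ax+a$ with $A$ symmetric, and $l=|x|^2+|a|^2$. After dividing the cost by two, Corollary 3.7 applies with $\sigma=1$. By its proof, the exact iteration converges from all bounded errors if and only if the spectrum of $A$ lies in

$$\Big(\frac{1-\sqrt5}2,\ \frac{1+\sqrt5}2\Big).$$

For their first test, $A=I$, the factor is $(\sqrt5-1)/2$. That test is not covered by [3, Theorem 3.3], which requires $\rho>2\bar g\ge2$.

### 4.2. Convergence with unbounded Lipschitz constants

Let $d=2$, $\rho=1$, $g=x/2+a$ and $l=(1.96x_1^2+0.01x_2^2+|a|^2)/2$. Applying (3.16) in each coordinate gives $B=\operatorname{diag}(-0.9,\,0.4)$.

Start from $e^{(0)}=(\delta\sin x_2,\,0)$ with $\delta>0$. By (3.4), $e^{(k)}=(u_k(x_2),0)$, where

$$u_{k+1}(s)=-0.9\int_0^\infty e^{-t}u_k(e^{0.4t}s)\,dt.$$

All the iterates are classical, and

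$$\|e^{(k)}\|\le0.9^k\delta,\qquad u_k'(0)=(-1.5)^k\delta.$$

The iteration converges uniformly while the Lipschitz constants of the iterates diverge.

### 4.3. A nonlinear regulator

Let $U=\mathbb R^d$, $g=a$ and $l=f(x)+|a|^2/2$, where $f\in C^2$ need not be convex. Suppose that Assumption 2.2 holds and that every optimal trajectory in $\Omega$ converges to $\bar x$.

Since $b=-\nabla\Phi$, the point $\bar x$ minimizes $\Phi$ on $\Omega$, and $\Pi=\nabla^2\Phi(\bar x)\succeq0$. Expanding (2.1) at $\bar x$ gives $\rho\Pi+\Pi^2=\nabla^2f(\bar x)$. Let $\bar\sigma$ be the largest eigenvalue of $\nabla^2f(\bar x)$. Then Theorem 3.4(iv) yields

$$r_0=r_1=\frac{\sqrt{\rho^2+4\bar\sigma}-\rho}{2\rho}.$$

Local linear convergence on $\Omega$ therefore holds exactly when $\bar\sigma<2\rho^2$. The curvature of $f$ away from $\bar x$ does not enter this condition.

## 5. Conclusion

On a trapping region where the value function and the Hamiltonian are $C^2$, local linear convergence of PI-lambda is decided by the discount and the optimal closed-loop field. When optimal trajectories approach equilibria, it is decided by the closed-loop poles. Corollary 3.7 shows that some restriction on the discount is inherent in the algorithm, even for convex linear-quadratic problems.

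Two questions remain open. First, if the flow has a positive Lyapunov exponent and also has trajectories that do not approach equilibria, we know for smooth initial errors only that $r_0<1$ is necessary and $r_1<1$ is sufficient. Second, we have not determined the basin of attraction when the local criterion holds but the hypotheses of Theorem 3.6 fail.
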